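\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Federated Reinforcement Learning in Linear MDPs with Personal Rewards:\\
A Tight Regret--Communication Trade-off and a Threshold at Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents that share the dynamics of a linear Markov decision process, of dimension $d$ and horizon $H$, but pursue $N$ different rewards for $T$ episodes each. For one reward, the Fed-LSVI algorithm of Liang, Zhang and Xue attains regret of order $\sqrt{MT}$ with logarithmic communication. Its messages are tied to one value function, so serving $N$ rewards multiplies their size by $N$. We determine how much of this factor is unavoidable. Let $\alpha=\max\{0,(d-5)/(d-2)\}$. For large $T$, and up to factors polynomial in $d$, $H$ and $\log(MT)$, the minimax regret with $B$ bits of communication per agent is
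\[
\sqrt{MT\,\bigl(1+N^{\alpha}/B\bigr)}.
\]
Thus full speedup needs only polylogarithmically many bits per agent when $d\le5$, even if all rewards differ, and about $N^{(d-5)/(d-2)}$ bits when $d\ge6$. Our algorithm keeps trajectories local, and its guarantees do not depend on the numbers of states and actions. The lower bound applies to all interactive protocols, already with two steps and two actions.
\end{abstract}

\section{Introduction}

Linear Markov decision processes (MDPs) are a basic model for reinforcement learning (RL) with large state spaces \cite{jin}. When $M$ agents explore the same linear MDP for $T$ episodes each, pooling their data reduces the total regret from order $M\sqrt T$ to order $\sqrt{MT}$ \cite{dubey,min,hsu}. Liang, Zhang and Xue \cite{liang} showed that this speedup does not require moving the data. In their algorithm Fed-LSVI, an agent uploads a Gram matrix and the response vector
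\begin{equation}\label{eq:b}
b^m(V)=\sum_{i}\phi(x_i,a_i)\,V(x_i'),
\end{equation}
together with a reward term. The sum runs over the agent's stored transitions, and $V$ is the current next-step value estimate.

This compression works because all agents need the same $V$. The heterogeneous extension in \cite{liang} also keeps one common $V$, and its regret is linear in $T$ if the rewards differ by a constant. Yet agents in one environment often have different objectives. Two clinics may face the same disease dynamics and weigh side effects differently. A raw transition is useful to both, and so is a table of transition counts in a finite MDP. The vector \eqref{eq:b} answers a question about only one objective.

With $N$ distinct rewards there are two direct ways to use Fed-LSVI. Every agent can compute $N$ response vectors, which multiplies communication by $N$. Alternatively, agents can cooperate only within a reward group, which multiplies regret by $\sqrt N$. This leads to our question:

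\begin{center}
\emph{How much must agents communicate to benefit from each other's experience\\ when they share linear dynamics but not rewards?}
\end{center}

There are two main difficulties. First, the value functions of $N$ rewards can be linearly independent for arbitrarily large $N$, because of the maximum over actions. Any saving must come from approximate relations among them. The quality of these relations depends on the unknown next-state distribution, and optimism requires an error bound for every reward separately. Second, a matching lower bound must allow the agents to explore adaptively and to exchange arbitrary messages. We overcome both difficulties. Throughout, $d\ge3$ and
\[
\kappa=\max\{d-2,3\},\qquad \alpha=1-3/\kappa .
\]

\textbf{Algorithm Design.} We give a personalized version of Fed-LSVI, called PFed-LSVI. The server arranges the rewards in a tree and evaluates each value estimate along the greedy actions of its ancestors. The correction at depth $\ell$ has second moment of order $8^{-\ell}$, so it can be estimated from a fraction of order $8^{-\ell}$ of the agents. The number of nodes at depth $\ell$ grows like $2^{(d-2)\ell}$. These two rates balance at $d=5$.

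\textbf{Regret and Communication Guarantees.} For any $\rho\in[1,M]$, PFed-LSVI has leading regret of order $\sqrt{\rho MT}$ and uses of order $1+N^\alpha/\rho$ bits per agent (Theorems~\ref{thm:regret} and~\ref{thm:comm}). For $\rho=1$, the leading term is the $\Ot(\sqrt{Md^3H^4T})$ that Fed-LSVI achieves for a single reward.

\textbf{Lower Bound.} No protocol improves this trade-off by more than a polynomial in $d$, $H$ and $\log(MT)$, once $T$ exceeds $dMN^2$ by a polylogarithmic factor (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). In particular, the logarithmic communication cost of Fed-LSVI extends to arbitrary personal rewards, up to further logarithms, exactly when $d\le5$.

\section{Related Work}

\textbf{Cooperative and Federated RL.} Cooperative algorithms for linear MDPs appear in \cite{dubey,min,hsu}. The closest work is \cite{liang}, whose stepwise backward synchronization we retain. For tabular MDPs with a common objective, Zheng et al.\ \cite{zheng} obtained regret speedup with logarithmic communication, and Salgia and Chi \cite{salgia} studied the sample--communication trade-off of federated $Q$-learning.

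\textbf{Personalized and Multi-Task RL.} Amani et al.\ \cite{amani} distribute separated linear MDP tasks among agents, who share the solutions. Xiong et al.\ \cite{xiong} prove a convergence speedup for personalized temporal-difference learning with a shared representation. Woo, Joshi and Chi \cite{woo} study online regret with personalized rewards and use reward diversity in place of explicit exploration. We make no diversity or separation assumption. We know of no earlier result that determines how the bit complexity in linear MDPs depends on the number of rewards.

\textbf{Approximation of Convex Functions.} A cubic law related to ours underlies the approximation of zonoids \cite{blm,matousek} and the tight bounds of Li, Lin and Woodruff \cite{li} for $\ell_1$ subspace sketches in fixed dimension. Those results compress one given data set. Gopalan et al.\ \cite{gopalan} study two-party estimation of expectations, including those of low-dimensional convex functions. Our tree uses the map $u\mapsto u+\nabla U(u)$ for a convex function $U$, which goes back to Minty \cite{minty} and to Dudley's approximation of convex bodies \cite{dudley}. The telescoping estimator is a form of Heinrich's multilevel Monte Carlo method \cite{heinrich}.

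\textbf{Distributed Estimation.} We use leverage-score sampling \cite{drineas}, confidence amplification \cite{ny} and distributed counters \cite{cormode}. The lower bound combines the Fisher-information method of Barnes, Han and \"Ozg\"ur \cite{barnes} with a power-series bound for kernel eigenvalues of the kind used in \cite{oymak}.

\section{Preliminaries}

\paragraph{Linear MDPs with Personal Rewards.}
The agents share a measurable state space $\mathcal X$, a finite ordered action set $\mathcal A$, a horizon $H$, and unknown transition kernels $\PP_h$. Each agent acts in its own independent copy of the environment. We write $\PP_hf(x,a)=\int f(x')\,\PP_h(\mathrm dx'\mid x,a)$, $\mu(f)=\int f\,\mathrm d\mu$, and $\|y\|_A=\sqrt{y^\top Ay}$.

\begin{definition}\label{def}
A known map $\phi:\mathcal X\times\mathcal A\to\R^d$ satisfies $\|\phi\|_2\le1$ and
\[
\PP_h(\cdot\mid x,a)=\ip{\phi(x,a)}{\mu_h(\cdot)},\qquad
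r_{m,h}(x,a)=\ip{\phi(x,a)}{\theta_{m,h}}\in[0,1].
\]
Here $\|\theta_{m,h}\|_2\le\sqrt d$, and $\|\mu_h(f)\|_2\le\sqrt d\,\|f\|_\infty$ for bounded $f$. Agent $m$ knows its own reward parameter $\theta_m=(\theta_{m,h})_{h\in[H]}$. These parameters take at most $N\le M$ distinct values.
\end{definition}

Since $\ip{\phi(x,a)}{\mu_1(\mathcal X)}=1$, all features lie in an affine hyperplane. Such a hyperplane can be found from $\phi$ alone. After an orthogonal change of coordinates, we may therefore write
\[
\phi(x,a)=(\phi_0,\psi(x,a)),\qquad \phi_0\text{ constant},\quad \psi(x,a)\in\R^{d-1}.
\]

\paragraph{Value Functions and Regret.}
Let $V^\pi_{m,h}$ be the value of policy $\pi$ under the reward of agent $m$. The optimal values satisfy $Q^\star_{m,h}=r_{m,h}+\PP_hV^\star_{m,h+1}$ and $V^\star_{m,h}=\max_aQ^\star_{m,h}(\cdot,a)$, with $V^\star_{m,H+1}=0$. In episode $t$, agent $m$ plays a policy $\pi^{m,t}$ from a state $x_1^{m,t}$, which may depend arbitrarily on earlier episodes. The regret is
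\[
\mathrm{Regret}(T)=\sum_{t=1}^T\sum_{m=1}^M\bigl(V^\star_{m,1}-V^{\pi^{m,t}}_{m,1}\bigr)(x_1^{m,t}).
\]

\paragraph{Communication.}
Before each episode, communication proceeds in passes. In a pass, any agents may upload binary strings to a server, which may then send strings to any agents. The episode begins after the first pass without uploads. The cost is the total number of bits, with a broadcast charged once per recipient. A protocol uses $B$ \emph{bits per agent} if its cost over all $T$ episodes never exceeds $MB$.

\section{Algorithm Design}

PFed-LSVI takes a trade-off parameter $\rho\in[1,M]$ and a confidence level $p\in(0,1)$. For absolute constants $c_1,c_2,c_3\ge1$, put
\begin{gather*}
\iota=\log(4dHMT/p),\quad J=\lceil\kappa^{-1}\log_2N\rceil,\quad W=5H\sqrt d,\quad L=d\log(1+MT),\\
n_{\rm pil}=c_1d^2\iota\,4^J,\qquad \beta=c_2dH\sqrt\iota+\sqrt\rho,\qquad \eta=\sqrt\rho/(J+2),\\
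R_\ell=c_3d^3H^2\iota\,(1+M8^{-\ell}),\qquad n_\ell=\lceil32d^2+288dR_\ell/\eta^2\rceil .
\end{gather*}
Let $\epsilon$ be the largest power of two not exceeding $(10dHMT)^{-3}$. \emph{Rounding} always means entrywise rounding toward zero to a multiple of $\epsilon$, and a bar denotes a rounded quantity. Initially each agent uploads $\bar\theta_m$. The distinct uploaded values are called \emph{tasks} and are indexed by $j$. There are at most $N$ tasks. A \emph{round} is the block of episodes that follows one synchronization and precedes the next. Algorithms~\ref{alg:server} and~\ref{alg:agent} summarize the protocol.

\begin{algorithm}[ht]
\caption{Central server (one synchronization)}\label{alg:server}
\begin{algorithmic}[1]
\State For all $h$, collect $(G_h^m,\bar z_h^m)$ from every agent and broadcast $\Lambda_h=\sum_mG_h^m$.
\For{$h=H,\dots,1$}
\State If $h<H$, estimate the slopes $g_j$, build the task tree, and compute all $\hat\mu_{j,\ell}$.
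\State Compute the step-$h$ parameter of every task from \eqref{eq:update}.
\EndFor
\State Send each agent the parameters of its own task.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Agent $m$}\label{alg:agent}
\begin{algorithmic}[1]
\State Upload $\bar\theta_m$ and take part in the first synchronization.
\For{$t=1,\dots,T$}
\State Play the current policy. Put each transition in the pilot buffer or the main buffer.
\State If $t<T$, report any increase of $\lfloor MX_m\rfloor$, and synchronize if the server asks.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Local Statistics.}
For each $h$, agent $m$ keeps a \emph{pilot buffer} $\mathcal P_h^m$ and a \emph{main buffer} $\mathcal D_h^m$. A transition is written $i=(x_i,a_i,x_i')$, with $\phi_i=\phi(x_i,a_i)$. Let $\Sigma_h^m=I+\sum_{i\in\mathcal P_h^m}\phi_i\phi_i^\top$. A new transition goes to the pilot buffer if $\|\phi_i\|^2_{(\Sigma_h^m)^{-1}}>1/n_{\rm pil}$, and to the main buffer otherwise.

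For $i\in\mathcal D_h^m$, let $A_i$ be $I/M$ plus the sum of $\phi\phi^\top$ over the earlier elements of that buffer. Put $q_i=\|\phi_i\|^2_{A_i^{-1}}$ and $\omega_i=q_i/(1+q_i)$. The uploaded statistics are $G_h^m$ and $\bar z_h^m$, where
\[
G_h^m=\text{the rounding of }\ \frac{3}{2M}I+\sum_{i\in\mathcal D_h^m}\phi_i\phi_i^\top,
\qquad z_h^m=\frac1L\sum_{i\in\mathcal D_h^m}\omega_i\phi_i .
\]

\paragraph{Event-Triggered Synchronization.}
Let $X_m$ be the sum of $\|\phi_i\|^2_{\Lambda_h^{-1}}$ over all $h$ and all transitions added to $\mathcal D_h^m$ in the current round. The server starts a new synchronization when $\sum_m\lfloor MX_m\rfloor\ge M$.

\paragraph{Optimistic Value Functions.}
Let $\Gamma_h(x,a)=\beta\|\phi(x,a)\|_{\Lambda_h^{-1}}$. Instead of clipping values, we use a set of known states as in \cite{rmax}. This set, $\mathcal K_h=\{x:\max_a\Gamma_h(x,a)\le1\}$, is the same for all tasks. A \emph{parameter} is a triple $(o,u,\lambda)\in\R\times\R^{d-1}\times[1,2]$. With $w=(o,\lambda u)$, it defines
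\begin{equation}\label{eq:Q}
Q(x,a)=\begin{cases}\ip{\phi(x,a)}{w}+\lambda\Gamma_h(x,a),&x\in\mathcal K_h,\\ H-h+1,&x\notin\mathcal K_h.\end{cases}
\end{equation}
Its policy $\pi_u(x)$ is the first maximizer of $\ip{\psi(x,a)}{u}+\Gamma_h(x,a)$ if $x\in\mathcal K_h$, and of $\Gamma_h(x,a)$ otherwise. Thus $V(x):=\max_aQ(x,a)=Q(x,\pi_u(x))$. We also write $Q=\ip{\chi_h}{v}$, where $v=(w,\lambda,H-h+1)$, and $\chi_h(x,a)\in\R^{d+2}$ equals $(\phi,\Gamma_h,0)$ on $\mathcal K_h$ and $(0,0,1)$ elsewhere.

The freedom in the bonus multiplier $\lambda$ lets us remove one dimension from $u$. To \emph{normalize} a vector $w^\circ=(o^\circ,y)$ with $\|w^\circ\|_2\le W$, let $o$ be the rounding of $o^\circ$. If $\|y\|_\infty<\epsilon$, take $u=0$ and $\lambda=1$. Otherwise write $\|y\|_\infty=\lambda^\circ2^r$ with $\lambda^\circ\in[1,2)$ and $r\in\mathbb Z$, and let $\lambda$ and $u$ be the roundings of $\lambda^\circ$ and $y/\lambda^\circ$. Since $2^r$ is a multiple of $\epsilon$,
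\begin{equation}\label{eq:norm}
\|w\|_2,\|u\|_2\le W,\qquad\|w-w^\circ\|_\infty\le(W+2)\epsilon,\qquad \|u\|_\infty\in\{0\}\cup(2^{\mathbb Z}\cap[\epsilon,W]).
\end{equation}
The \emph{chart} of $u$ consists of the index and the value of its first coordinate of largest magnitude. There are $\mathcal O(d\iota)$ charts. Within a chart, $y^\flat\in\R^{d-2}$ denotes $y\in\R^{d-1}$ with that coordinate deleted.

\paragraph{The Task Tree.}
Fix $h<H$, and drop the subscript $h$ from the local statistics and from $\Lambda_h$. Let $u_j,\lambda_j,v_j,Q_j,V_j$ and $\pi_j=\pi_{u_j}$ be the objects just computed for task $j$ at step $h+1$. Define
\begin{equation}\label{eq:nu}
\nu=\frac1{ML}\sum_m\sum_{i\in\mathcal D^m}\omega_i\,\PP_h(\cdot\mid x_i,a_i),\qquad
\psi_j(x)=\psi(x,\pi_j(x)),\qquad g_j=\nu(\psi_j).
\end{equation}
The \emph{slopes} $g_j$ can be estimated by only $d+1$ agents. By Carath\'eodory's theorem, the server can write $M^{-1}\sum_m\bar z^m$ as a convex combination $\sum_{m\in\mathcal S}\gamma_m\bar z^m$ with $|\mathcal S|\le d+1$. It sends all $u_j$ to the agents in $\mathcal S$. For each $j$, such an agent computes
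\[
\sum_{i\in\mathcal P^m}\ip{z^m}{(\Sigma^m)^{-1}\phi_i}\,\psi_j(x_i'),
\]
clips the coordinates to $[-1,1]$, rounds, and returns the result $\hat g_j^m$. The server sets $\hat g_j=\sum_{m\in\mathcal S}\gamma_m\hat g_j^m$.

For $0\le\ell\le J$, two tasks belong to the same level-$\ell$ \emph{cell} if they have the same chart and their points $(u_j+\hat g_j)^\flat$ lie in the same half-open dyadic cube of side $2^{-\ell}$. The cells of level $J+1$ are single tasks. These partitions are nested. Let $j(\ell)$ be the first task in the level-$\ell$ cell of $j$. Then
\begin{equation}\label{eq:tel}
V_j=\sum_{\ell=0}^{J+1}f_{j,\ell},\qquad f_{j,\ell}(x)=Q_j(x,\pi_{j(\ell)}(x))-Q_j(x,\pi_{j(\ell-1)}(x)).
\end{equation}
Here and below, terms involving $j(-1)$ are omitted.

\paragraph{Sampled Responses and Policy Update.}
When queried with a vector $u$, agent $m$ returns the rounding of
\[
\Phi^m(u)=\sum_{i\in\mathcal D^m}\phi_i\,\chi_{h+1}(x_i',\pi_u(x_i'))^\top,
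\]
a cross-moment matrix of the kind used in least-squares policy iteration \cite{lspi}. Up to rounding, the response of agent $m$ to $f_{j,\ell}$ is
\[
\hat b^m_{j,\ell}=\bigl(\bar\Phi^m(u_{j(\ell)})-\bar\Phi^m(u_{j(\ell-1)})\bigr)v_j .
\]
The same two matrices serve all tasks in a cell.

For each level-$\ell$ cell, the server draws $\lceil24\iota\rceil$ batches of $n_\ell$ agents and queries them for these two matrices. All draws are independent, with probabilities $\tau_m=\tr(\Lambda^{-1}G^m)/d$. For a task $j$ in the cell, each batch gives the estimate
\begin{equation}\label{eq:batch}
\Bigl(\sum_{m\in\text{batch}}G^m/\tau_m\Bigr)^{-1}\sum_{m\in\text{batch}}\hat b^m_{j,\ell}/\tau_m,
\end{equation}
where the sums count multiplicity. Let $\hat\mu_{j,\ell}$ be an estimate within $\Lambda$-distance $2\eta/3$ of more than half of the estimates, or zero if there is none. The step-$h$ parameter of task $j$ is the normalization of
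\begin{equation}\label{eq:update}
w^\circ_{j,h}=\arg\min_{\|w\|_2\le W}\Bigl\|w-\bar\theta_{j,h}-\sum_{\ell=0}^{J+1}\hat\mu_{j,\ell}\Bigr\|_{\Lambda_h}.
\end{equation}
For $h=H$ we take $\hat\mu_{j,\ell}=0$.

Every upload that depends on the data is a rounded sum over local transitions. The server does learn the reward parameters, and we make no formal privacy claim.

\section{Theoretical Guarantees}

The notation $\Ot$ hides only absolute constants and fixed powers of $\iota$.

\subsection{Regret}

\begin{theorem}[Regret with personal rewards]\label{thm:regret}
There are absolute constants $c_1,c_2,c_3$ such that, under Definition~\ref{def}, PFed-LSVI satisfies with probability at least $1-p$
\[
\mathrm{Regret}(T)\le\Ot\Bigl(\sqrt{Md^3H^4T}+\sqrt{\rho MdH^2T}+Md^3H^4N^{2/\kappa}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. No term depends on the distance between the rewards. For comparison, the heterogeneous bound of \cite{liang} contains $\xi MdH^2T$ when the local models are within $\xi$ of a common linear model. That result also allows misspecified transitions and unknown rewards, which we do not treat.

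\subsection{Communication Cost}

\begin{theorem}[Communication]\label{thm:comm}
In every execution, PFed-LSVI has $K\le1+dH\log_2(1+MT/d)$ rounds, and the number of transmitted bits is at most
\[
\Ot\bigl(Md^3H^2+Nd^7H^4+d^{10}H^7MN^{\alpha}/\rho\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:comm}. We have not optimized the powers of $d$ and $H$.

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge6$, $H\ge2$, $1\le N\le M$, $1\le B\le N^\alpha$, and
\begin{equation}\label{eq:T}
T\ge430\,dMN^2\log^{5/2}(5MT).
\end{equation}
For every randomized protocol in which the agents upload at most $MB$ bits in total, some instance of Definition~\ref{def} has
\[
\E\,\mathrm{Regret}(T)\ge c\sqrt{\frac{MT\,N^\alpha}{B\,d\log^{5/2}(5MT)}} .
\]
The instance has two actions and a fixed initial state. The bound holds even with public rewards, shared randomness and free server messages.
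\end{theorem}

The proof is in Appendix~\ref{app:lower}. Some lower bound on $T$ is needed, since an agent can send a fine discretization of all its observed features in this instance with $\Ot(dT)$ bits.

\begin{corollary}\label{cor}
There is a fixed polynomial $B_0\ge1$ in $d$, $H$ and $\log(MT)$ such that the following holds for $d\ge3$, $H\ge2$, $B\ge B_0$ and $T$ satisfying \eqref{eq:T}. The minimax expected regret with $B$ bits per agent equals
\[
\sqrt{MT\,(1+N^\alpha/B)}
\]
up to factors bounded by a fixed polynomial in $d$, $H$ and $\log(MT)$.
\end{corollary}

\begin{proof}
Take $p=1/(MT)$, and choose $B_0$ so that the cost in Theorem~\ref{thm:comm} is at most $MB_0(1+N^\alpha/\rho)/2$. For $\rho=\max\{1,B_0N^\alpha/B\}\le M$, this cost is at most $MB$. Condition \eqref{eq:T} gives $MN^{2/\kappa}\le\sqrt{MT}$, so Theorem~\ref{thm:regret} proves the upper bound.

If $B<N^\alpha$, then $d\ge6$, and Theorem~\ref{thm:lower} gives the lower bound. Otherwise we use the fact that $n$ pulls of a two-armed Bernoulli bandit have minimax regret $\Omega(\sqrt n)$ \cite[Theorem 5.1]{auer}, with $n=MT$. Such a bandit is a two-step linear MDP. Its start state has features $(1,\pm1,0)/\sqrt2$, and its two outcome states have features $(1,0,\pm1)/\sqrt2$.
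\end{proof}

Full speedup therefore costs about $N^{1/4}$ bits per agent for $d=6$, about $N^{1/2}$ for $d=8$, and about $N$ when $d$ is of order $\log N$. Conversely, let all rewards differ and fix $d\ge6$. With polylogarithmically many bits per agent, the average regret is that of a fully cooperating group of $M^{3/(d-2)}$ agents.

\section{Conclusion}

The response vectors of Fed-LSVI are specific to one reward, but the responses to many rewards are highly redundant. We have measured this redundancy through matching upper and lower bounds, which identify the exponent $\max\{0,(d-5)/(d-2)\}$. The optimal dependence on $d$ and $H$, the trade-off for small $T$, and the case in which agents must also learn their own rewards remain open.

\appendix

\section{Auxiliary Notation}

The letter $C$ denotes absolute constants that do not depend on $c_1,c_2,c_3$. We order the transitions by episode, then agent, then step. The \emph{past} of transition $i$ consists of all earlier transitions, the server's earlier draws, and $(x_i,a_i)$. It determines the buffer that receives $i$ and the weight $\omega_i$.

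Fix a step $h$. For bounded $f$, put $\zeta_i(f)=f(x_i')-\PP_hf(x_i,a_i)$ and
\[
b^m(f)=\sum_{i\in\mathcal D^m}\phi_if(x_i'),\qquad S^m(f)=\sum_{i\in\mathcal D^m}\phi_i\zeta_i(f),\qquad E^m=G^m-\sum_{i\in\mathcal D^m}\phi_i\phi_i^\top .
\]
Rounding changes a $d\times d$ matrix by at most $d\epsilon\le1/(2M)$ in operator norm. Hence
\begin{equation}\label{eq:E}
I/M\preceq E^m\preceq2I/M,\qquad b^m(f)-G^m\mu_h(f)=S^m(f)-E^m\mu_h(f).
\end{equation}
In particular, $\Lambda_h\succeq\Lambda_h^\circ:=I+\sum_m\sum_{i\in\mathcal D_h^m}\phi_i\phi_i^\top$ and $\Lambda_h\preceq3MT\,I$. Every normalized parameter has $\|v\|_2\le8H\sqrt d$. The choice of $\epsilon$ therefore gives
\begin{equation}\label{eq:round}
\|(\bar\Phi^m(u)-\Phi^m(u))v\|_2\le\frac1{2M},\qquad \|y\|_{\Lambda_h}\le1\ \text{ whenever }\|y\|_\infty\le(W+2)\epsilon .
\end{equation}

Since $\omega_i\le\log(1+q_i)$ and $\det(A_i+\phi_i\phi_i^\top)=(1+q_i)\det A_i$, the weights in one main buffer sum to at most $L$. Each pilot transition increases $\log\det\Sigma^m$ by at least $1/(2n_{\rm pil})$, and $\log\det\Sigma^m\le L$. Thus
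\begin{equation}\label{eq:size}
\sum_{i\in\mathcal D^m}\omega_i\le L\le d\iota,\qquad\nu(\mathcal X)\le1,\qquad|\mathcal P^m|\le2n_{\rm pil}L .
\end{equation}

For $h<H$, let $\mathcal F_h$ contain all step-$(h+1)$ functions of the forms $Q(\cdot,\pi_u(\cdot))$ and $Q(\cdot,\pi_u(\cdot))-Q(\cdot,\pi_{u'}(\cdot))$, and all coordinates of $\psi(\cdot,\pi_u(\cdot))$. Here $Q$, $u$ and $u'$ come from any three normalized parameters. The matrix $\Lambda_{h+1}$ ranges over the positive definite matrices with entries in $\epsilon\mathbb Z\cap[-3MT,3MT]$. This class is deterministic and finite, and
\[
\log|\mathcal F_h|\le Cd^2\iota,\qquad \|f\|_\infty\le F:=14H\sqrt d\quad(f\in\mathcal F_h).
\]

\section{Auxiliary Lemmas}

\begin{lemma}[Special case of Theorem 1 in \cite{abbasi}]\label{lem:self}
Fix a bounded $f$, and select step-$h$ transitions by a rule that depends only on their past. With probability at least $1-\delta$, at all times the selected transitions satisfy
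\[
\Bigl\|\sum_i\phi_i\zeta_i(f)\Bigr\|^2_{(I+\sum_i\phi_i\phi_i^\top)^{-1}}\le\|f\|_\infty^2\bigl(L+2\log(1/\delta)\bigr).
\]
\end{lemma}

The next lemma applies the potential identity of \cite{dani} to all agents at once, so that the term involving $F$ is not multiplied by $M$.

\begin{lemma}[Sum of local noise energies]\label{lem:energy}
Fix $f$ with $\|f\|_\infty\le F$. With probability at least $1-2\delta$, at every synchronization
\[
\sum_m\|S^m(f)\|^2_{(G^m)^{-1}}\le2ML\,\nu(f^2)+6F^2\log(1/\delta).
\]
\end{lemma}

\begin{proof}
For a main transition $i$, let $S_i$ be the sum of $\phi\zeta(f)$ over the earlier elements of its buffer. Put $\zeta_i=\zeta_i(f)$ and $y_i=\phi_i^\top A_i^{-1}S_i$. The Sherman--Morrison formula gives
\[
\|S_i+\phi_i\zeta_i\|^2_{(A_i+\phi_i\phi_i^\top)^{-1}}-\|S_i\|^2_{A_i^{-1}}=\omega_i\zeta_i^2+(1-\omega_i)(2y_i\zeta_i-y_i^2).
\]
By telescoping and \eqref{eq:E}, the quantity in the lemma is at most the sum of the right-hand sides over all step-$h$ main transitions.

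Given the past, $\zeta_i$ is centered and lies in an interval of length $2F$. By Hoeffding's lemma, the conditional mean of $\exp\{(1-\omega_i)(2y_i\zeta_i-y_i^2)/(2F^2)\}$ is at most one. Next, $Z_i=\omega_i\zeta_i^2/(4F^2)$ lies in $[0,1]$, where $e^z\le1+2z$. So $\exp\{Z_i-2\omega_i\PP_hf^2(x_i,a_i)/(4F^2)\}$ also has conditional mean at most one. The maximal inequality for nonnegative supermartingales now shows that, with probability at least $1-2\delta$, at all times
\[
\sum_i(1-\omega_i)(2y_i\zeta_i-y_i^2)\le2F^2\log\frac1\delta,\qquad
\sum_i\omega_i\zeta_i^2\le2\sum_i\omega_i\PP_hf^2(x_i,a_i)+4F^2\log\frac1\delta .
\]
Adding these bounds and using \eqref{eq:nu} proves the claim.
\end{proof}

\begin{lemma}[Sampling agents]\label{lem:sample}
Fix positive definite matrices $G^m$ with sum $\Lambda$, and vectors $b^m$ such that
\begin{equation}\label{eq:disp}
\min_y\sum_m\|b^m-G^my\|^2_{(G^m)^{-1}}\le R_\ell .
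\end{equation}
Let $\hat\mu$ be obtained from these vectors by \eqref{eq:batch} and the selection rule that follows it. Then $\|\hat\mu-\Lambda^{-1}\sum_mb^m\|_\Lambda\le\eta$ with probability at least $1-e^{-3\iota}$.
\end{lemma}

\begin{proof}
Replacing $G^m$ by $\Lambda^{-1/2}G^m\Lambda^{-1/2}$ and $b^m$ by $\Lambda^{-1/2}b^m$, we may assume $\Lambda=I$. The minimizer in \eqref{eq:disp} is $y^*=\sum_mb^m$, and the residuals $e^m=b^m-G^my^*$ sum to zero. Let $\hat G$ and $\hat e$ be the averages of $G^m/\tau_m$ and $e^m/\tau_m$ over one batch. The error of that batch is $\hat G^{-1}\hat e$. We have $\E\hat G=I$, $\E\hat e=0$, and $\|G^m\|_{\rm op}\le\|G^m\|_{\rm F}\le\tr G^m=d\tau_m$. Therefore
\[
\E\|\hat G-I\|_{\rm F}^2\le\frac{d^2}{n_\ell},\qquad
\E\|\hat e\|_2^2=\frac1{n_\ell}\sum_m\frac{\|e^m\|_2^2}{\tau_m}\le\frac d{n_\ell}\sum_m\|e^m\|^2_{(G^m)^{-1}}\le\frac{dR_\ell}{n_\ell}.
\]
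By Markov's inequality, the events $\|\hat G-I\|_{\rm op}>1/2$ and $\|\hat e\|_2>\eta/6$ each have probability at most $1/8$. So a batch has error at most $\eta/3$ with probability at least $3/4$. Call such a batch accurate.

By Hoeffding's inequality, more than half of the $\lceil24\iota\rceil$ batches are accurate with probability at least $1-e^{-3\iota}$. In that case every accurate estimate qualifies for selection. Every qualifying estimate is within $2\eta/3$ of an accurate one, and so has error at most $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

\subsection{Supporting Lemmas}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-3p/4$, the following statements hold at every synchronization and for every $h<H$.
\begin{itemize}
\item[(a)] For all $f\in\mathcal F_h$, the norm in Lemma~\ref{lem:self} is at most $Cd\sqrt\iota\,\|f\|_\infty$, both for each pilot buffer and for the union of the main buffers.
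\item[(b)] For all $f\in\mathcal F_h$, we have $\sum_m\|S^m(f)\|^2_{(G^m)^{-1}}\le2ML\,\nu(f^2)+Cd^3H^2\iota$.
\item[(c)] For all $j,\ell$, if $(\hat b^m_{j,\ell})_m$ satisfies \eqref{eq:disp}, then $\|\hat\mu_{j,\ell}-\Lambda^{-1}\sum_m\hat b^m_{j,\ell}\|_\Lambda\le\eta$.
\end{itemize}
\end{lemma}

We call this event $\mathcal E$.

\begin{lemma}[Slope estimates]\label{lem:slope}
On $\mathcal E$, every slope estimate satisfies $\|\hat g_j-g_j\|_\infty\le2^{-J}$.
\end{lemma}

\begin{lemma}[Cubic decay]\label{lem:cubic}
On $\mathcal E$, we have $\nu(f_{j,\ell}^2)\le864\,d^2H^2\,8^{-\ell}$ for all $j$ and $0\le\ell\le J+1$.
\end{lemma}

\begin{lemma}[Optimism and Bellman error]\label{lem:opt}
Let $V_{m,h}$ and $\pi_{m,h}$ be the value estimate and policy of agent $m$ in some round, with $V_{m,H+1}=0$. On $\mathcal E$, we have $V^\star_{m,h}\le V_{m,h}\le4(H-h+1)$. Moreover, for all $x$ and $a=\pi_{m,h}(x)$,
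\[
V_{m,h}(x)-(r_{m,h}+\PP_hV_{m,h+1})(x,a)\le\min\{3H,\ 3\Gamma_h(x,a)+H\Gamma_h(x,a)^2\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
For an episode of agent $m$ with policy $\pi$, let $\delta_h=V_{m,h}-V^\pi_{m,h}$. Let $e_h$ be the Bellman error of Lemma~\ref{lem:opt} at the visited pair $(x_h,a_h)$. The Bellman equation for $\pi$ gives
\[
\delta_1(x_1)=\sum_he_h+\sum_h\bigl(\PP_h\delta_{h+1}(x_h,a_h)-\delta_{h+1}(x_{h+1})\bigr).
\]
On $\mathcal E$, the left side bounds the regret of the episode. Multiply each term of the last sum by the indicator that $0\le\delta_{h+1}\le4H$ everywhere. This indicator is determined by the past and equals one on $\mathcal E$. By the Azuma--Hoeffding inequality, the total of these terms over all agents and episodes is at most $4H\sqrt{2MTH\iota}$ with probability at least $1-p/4$.

It remains to sum the errors $e_h$. By \eqref{eq:size}, at most $2MHn_{\rm pil}L$ transitions enter pilot buffers. At most $KMH$ transitions belong to the last episode of a round. Each transition of these two kinds contributes at most $3H$.

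Before the last episode of a round we have $\sum_m\lfloor MX_m\rfloor<M$, and hence $\sum_mX_m<2$. The remaining transitions therefore satisfy $\sum\Gamma_h^2\le2K\beta^2$. By the Cauchy--Schwarz inequality, with probability at least $1-p$,
\[
\mathrm{Regret}(T)\le3\beta\sqrt{2KMTH}+2HK\beta^2+3MH^2(K+2n_{\rm pil}L)+4H\sqrt{2MTH\iota}.
\]
The deterministic argument in Appendix~\ref{app:comm} gives $K=\Ot(dH)$. Substituting this bound, the value of $\beta$, $\rho\le M$ and $4^J\le4N^{2/\kappa}$ proves the theorem.
\end{proof}

\subsection{Proof of Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Apply Lemmas~\ref{lem:self} and~\ref{lem:energy} with $\delta=p/(2H(M+3)|\mathcal F_h|)$. A union bound over $h$, $f\in\mathcal F_h$ and the $M+1$ selection rules gives (a) and (b) with probability at least $1-p/2$.

The vectors $\hat b^m_{j,\ell}$ are defined for all agents and are determined before the corresponding batches are drawn. Hence Lemma~\ref{lem:sample} applies conditionally. It is used at most $THN(J+2)\le2THM^2$ times, and $2THM^2e^{-3\iota}\le p/4$.
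\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $f$ be a coordinate of $\psi_j$, so that $\|f\|_\infty\le1$. By \eqref{eq:nu}, the corresponding coordinate of $g_j$ is $\ip{M^{-1}\sum_mz^m}{\mu_h(f)}$. Put $\tilde\mu^m=(\Sigma^m)^{-1}\sum_{i\in\mathcal P^m}\phi_if(x_i')$. Lemma~\ref{lem:good}(a) gives
\[
\|\tilde\mu^m-\mu_h(f)\|_{\Sigma^m}\le Cd\sqrt\iota+\sqrt d .
\]
Every main transition had $\|\phi_i\|^2_{(\Sigma^m)^{-1}}\le1/n_{\rm pil}$ on arrival, and $\Sigma^m$ only increases. By \eqref{eq:size}, $\|z^m\|_{(\Sigma^m)^{-1}}\le n_{\rm pil}^{-1/2}$. For large enough $c_1$, it follows that $|\ip{z^m}{\tilde\mu^m-\mu_h(f)}|\le2^{-J-1}$.

Clipping does not increase this error, because $|\ip{z^m}{\mu_h(f)}|=|L^{-1}\sum_i\omega_i\PP_hf(x_i,a_i)|\le1$. Rounding adds at most $\epsilon$. Finally, $\|M^{-1}\sum_mz^m-\sum_{m\in\mathcal S}\gamma_mz^m\|_2\le2\sqrt d\,\epsilon$, which adds at most $2d\epsilon$. Since $3d\epsilon\le1/(4M)\le2^{-J-1}$, the claim follows.
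\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Let $j$ and $j'$ share a cell of level $\ell\le J$, and put $D(x)=V_j(x)-Q_j(x,\pi_{j'}(x))\ge0$. For $x\in\mathcal K_{h+1}$,
\[
D(x)=\lambda_j\bigl[\ip{\psi_j(x)-\psi_{j'}(x)}{u_j}+\Gamma_{h+1}(x,\pi_j(x))-\Gamma_{h+1}(x,\pi_{j'}(x))\bigr].
\]
The bracket is nonpositive when $u_j$ is replaced by $u_{j'}$, because $\pi_{j'}$ is greedy for $u_{j'}$. Consequently
\begin{equation}\label{eq:D}
0\le D(x)\le2\ip{\psi_j(x)-\psi_{j'}(x)}{u_j-u_{j'}}\le4\|u_j-u_{j'}\|_2 .
\end{equation}
This also holds outside $\mathcal K_{h+1}$, where the two policies agree.

Put $y=(u_j-u_{j'})^\flat$ and $y'=(g_j-g_{j'})^\flat$. The deleted coordinate of $u_j-u_{j'}$ is zero. Thus \eqref{eq:D} gives $\|D\|_\infty\le4\|y\|_2$, and its integral gives $0\le\nu(D)\le2\ip y{y'}$. By the definition of cells and Lemma~\ref{lem:slope},
\[
\|y+y'\|_2\le\sqrt d\,(2^{-\ell}+2\cdot2^{-J})\le s:=3\sqrt d\,2^{-\ell}.
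\]
Since $\ip y{y'}\ge0$, we have $\|y\|_2\le s$. Also $4\ip y{y'}\le\|y+y'\|_2^2\le s^2$. As $D\ge0$,
\[
\nu(D^2)\le\|D\|_\infty\,\nu(D)\le4s\cdot s^2/2=2s^3 .
\]

Now let $1\le\ell\le J+1$. The tasks $j$, $j(\ell)$ and $j(\ell-1)$ share a cell of level $\ell-1$. So $f_{j,\ell}$ is the difference of two nonnegative functions of the above form, and its square is at most the sum of their squares. Hence $\nu(f_{j,\ell}^2)\le4(6\sqrt d\,2^{-\ell})^3=864\,d^{3/2}8^{-\ell}$. For $\ell=0$, use $\nu(f_{j,0}^2)\le F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We use backward induction on $h$. Let $j$ be the task of agent $m$, and assume that $V_j=V_{m,h+1}$ satisfies the stated bounds. Then $w^*=\theta_{m,h}+\mu_h(V_j)$ has $\|w^*\|_2\le W$, and $\ip\phi{w^*}=r_{m,h}+\PP_hV_j$. Steps 1 and 2 concern $h<H$.

\emph{Step 1: the sampling lemma applies.} Let $f=f_{j,\ell}\in\mathcal F_h$. By \eqref{eq:E}, for each agent $n$,
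\[
\hat b^n_{j,\ell}-G^n\mu_h(f)=S^n(f)-E^n\mu_h(f)+\bigl(\hat b^n_{j,\ell}-b^n(f)\bigr).
\]
Since $G^n\succeq E^n$, the second term has squared $(G^n)^{-1}$-norm at most $\|\mu_h(f)\|^2_{E^n}\le2dF^2/M$. By \eqref{eq:round} and $G^n\succeq I/M$, the third has squared norm at most $1/M$. Lemmas~\ref{lem:good}(b) and~\ref{lem:cubic} then give
\[
\sum_n\|\hat b^n_{j,\ell}-G^n\mu_h(f)\|^2_{(G^n)^{-1}}\le3\bigl(2ML\,\nu(f^2)+Cd^3H^2\iota+2dF^2+1\bigr)\le R_\ell
\]
for large enough $c_3$. Thus \eqref{eq:disp} holds.

\emph{Step 2: the regression error.} The responses telescope to $\sum_\ell\hat b^n_{j,\ell}=\bar\Phi^n(u_j)v_j$, and $\Phi^n(u_j)v_j=b^n(V_j)$. By Lemma~\ref{lem:good}(c), \eqref{eq:round} and $\Lambda\succeq I$,
\[
\Bigl\|\sum_\ell\hat\mu_{j,\ell}-\Lambda^{-1}\sum_nb^n(V_j)\Bigr\|_\Lambda\le(J+2)\eta+1=\sqrt\rho+1 .
\]
By \eqref{eq:E}, Lemma~\ref{lem:good}(a) and $\|V_j\|_\infty\le4H$,
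\[
\Bigl\|\Lambda^{-1}\sum_nb^n(V_j)-\mu_h(V_j)\Bigr\|_\Lambda\le\Bigl\|\sum_nS^n(V_j)\Bigr\|_{\Lambda^{-1}}+\sqrt2\,\|\mu_h(V_j)\|_2\le CdH\sqrt\iota .
\]

\emph{Step 3: conclusion.} For $h=H$ the regression error is zero. The projection in \eqref{eq:update} does not increase the $\Lambda_h$-distance to $w^*$, which lies in the ball. By \eqref{eq:norm} and \eqref{eq:round}, rounding $\theta_{m,h}$ and normalizing each add at most one to this distance. For large enough $c_2$, the new parameter therefore satisfies $\|w-w^*\|_{\Lambda_h}\le\beta$, and so $|\ip\phi{w-w^*}|\le\Gamma_h$.

Since $1\le\lambda\le2$, for $x\in\mathcal K_h$ and every action $a$ we obtain
\[
0\le Q_{m,h}(x,a)-(r_{m,h}+\PP_hV_{m,h+1})(x,a)\le3\Gamma_h(x,a)\le3 .
\]
Together with the induction hypothesis, this proves all claims on $\mathcal K_h$. Outside $\mathcal K_h$ we have $V_{m,h}=H-h+1\ge V^\star_{m,h}$. There the Bellman error is at most $H$, and the chosen action has $\Gamma_h>1$, so the claims hold as well.
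\end{proof}

\section{Proof of Theorem \ref{thm:comm}}\label{app:comm}

\begin{proof}
\emph{Rounds.} Let $\Delta_h$ be the increase of $\Lambda_h^\circ$ during a round that ends with a trigger. Since $\Lambda^\circ_h\preceq\Lambda_h$ at the start of the round, $\sum_h\tr((\Lambda_h^\circ)^{-1}\Delta_h)\ge\sum_mX_m\ge1$. For positive semidefinite $A$ we have $\det(I+A)\ge1+\tr A$. Hence $\prod_h\det\Lambda_h^\circ$ at least doubles in this round. The product starts at one and never exceeds $(1+MT/d)^{dH}$, which proves the bound on $K$.

\emph{Cells.} Every coordinate of $u_j+\hat g_j$ lies in $[-W-1,W+1]$. Put $Y=2W+4$. For $\ell\le J$, the number of level-$\ell$ cells in one chart is at most
\[
\min\{N,(Y2^\ell)^{d-2}\}\le\min\{N,(Y2^\ell)^\kappa\}\le N^{1-3/\kappa}(Y2^\ell)^3 .
\]
The last step bounds a minimum by a weighted geometric mean. Level $J+1$ has at most $N\le N^\alpha8^J$ cells. There are $\mathcal O(d\iota)$ charts, so every level $\ell$ has at most $\min\{N,\,Cd^{5/2}H^3\iota N^\alpha8^\ell\}$ cells.

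\emph{Queries.} Since $J+2\le C\iota$ and $\rho\ge1$, we have $n_\ell=\Ot(d^4H^2(1+M8^{-\ell}/\rho))$. Multiply by the numbers of cells and batches, and sum over $\ell$. One backward step then makes
\[
\Ot\bigl(d^4H^2N+d^{13/2}H^5MN^\alpha/\rho\bigr)
\]
queries, each costing $\mathcal O(d^2)$ scalars in both directions together.

\emph{Total.} The Gram matrices, the vectors $\bar z^m$, the slopes and the final parameters cost $\mathcal O(Md^2)$ scalars per step. There are at most $KH=\Ot(dH^2)$ steps in all. Each round has at most $2M$ counter messages: fewer than $M$ before its last episode and at most $M$ after it. The synchronization requests cost $\mathcal O(KM)$ bits, and the rewards cost $MdH$ scalars. Every transmitted scalar is a multiple of $\epsilon$ of magnitude polynomial in $dHMT$, and so takes $\mathcal O(\iota)$ bits. Adding these costs proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

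The notation of this appendix is independent of the algorithm. Let $\mathcal X$ be the unit sphere of $\R^{d-1}$ together with the origin. Let $\nu_0$ put mass $1/2$ at the origin and spread mass $1/2$ uniformly over the sphere. Set
\[
\sigma^{-2}=430\,dN^{1-\alpha}\log^{3/2}(2N),\qquad\bar B=MB\log(5MT),\qquad v=4T/\sigma^2 .
\]
The assumptions of the theorem imply
\begin{equation}\label{eq:regime}
\bar B\ge N,\qquad T\ge N\bar B/\sigma^2 .
\end{equation}

\begin{lemma}[Well-conditioned value functions]\label{lem:kernel}
There are unit vectors $u_1,\dots,u_N\in\R^{d-1}$ such that the covariance matrix $\Xi$ of $f(x)=(|\ip{u_j}x|)_{j\le N}$ under $\nu_0$ satisfies $\Xi\succeq\sigma^2I$.
\end{lemma}

\begin{proof}
For a unit vector $u$ and a uniform point $x$ of the sphere, $1-\ip ux^2$ has density proportional to $t^{(d-2)/2-1}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $t^{(d-2)/2}$. The set of $x$ with $\ip ux^2>1-N^{-2/(d-2)}$ thus has measure at most $1/N$. We can therefore choose $u_1,\dots,u_N$ greedily so that $s_{ij}=\ip{u_i}{u_j}$ satisfies $s_{ij}^2\le1-N^{-2/(d-2)}$ for $i\ne j$.

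Standard Gaussian variables $\xi,\xi'$ with correlation $s$ satisfy $\E|\xi\xi'|=\frac2\pi(\sqrt{1-s^2}+s\arcsin s)$. The second derivative of the bracket is $(1-s^2)^{-1/2}$. Expanding this derivative, and passing from a Gaussian vector to its direction, shows that the second-moment matrix $\Theta$ of $f$ on the sphere has entries
\[
\Theta_{ij}=\frac{2}{\pi(d-1)}\Bigl(1+\sum_{n\ge1}a_ns_{ij}^{2n}\Bigr),\qquad a_n=\frac{\binom{2n-2}{n-1}4^{1-n}}{2n(2n-1)}\ge\frac1{8n^{5/2}} .
\]
Each matrix $(s_{ij}^{2n})_{i,j}$ is positive semidefinite by the Schur product theorem. For $n\ge n_0:=\lceil N^{2/(d-2)}\log(2N)\rceil$, its off-diagonal entries are at most $1/(2N)$, so it dominates $I/2$. Since $\sum_{n\ge n_0}a_n\ge n_0^{-3/2}/12$, we get $\Theta\succeq I/(12\pi dn_0^{3/2})$.

Finally, $f(0)=0$. Writing $\E_{\rm sph}$ for the mean over the sphere, we have
\[
y^\top\Xi y=\tfrac12\E_{\rm sph}\ip yf^2-\tfrac14(\E_{\rm sph}\ip yf)^2\ge\tfrac14y^\top\Theta y .
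\]
The claim follows from $n_0\le2N^{2/(d-2)}\log(2N)$ and $48\pi\cdot2^{3/2}<430$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Let $\mathcal A=\{-1,1\}$ and $\phi(x,a)=(1,ax)/\sqrt2$. Every episode starts at the first basis vector $e_1$. Task $j$ has reward $(1+a\ip{u_j}x)/2$ at step 2 and zero reward at all other steps. Give each task to a group of $\lfloor M/N\rfloor$ agents. Any remaining agents receive task 1, and we ignore their nonnegative regret.

Put $\Delta=\frac1{12}\sqrt{N/(v\bar B)}$ and $\tilde f=f-\nu_0(f)$, so that $\|\tilde f(x)\|_2\le\sqrt N$. For $z\in[-\Delta,\Delta]^N$, let $g_z(x)=\ip z{\Xi^{-1}\tilde f(x)}$. Then $\nu_0(g_z)=0$ and $\nu_0(g_zf)=z$. By Lemma~\ref{lem:kernel} and \eqref{eq:regime},
\[
\|g_z\|_\infty\le\frac{\Delta N}{\sigma^2}=\frac{N^{3/2}}{24\sigma\sqrt{T\bar B}}\le\frac N{24\bar B}\le\frac1{24}.
\]
Define
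\[
\PP_1(\mathrm dx'\mid x,a)=\bigl(1+a\ip x{e_1}g_z(x')\bigr)\nu_0(\mathrm dx'),\qquad\PP_h(\cdot\mid x,a)=\nu_0\quad(h\ge2).
\]
This is an instance of Definition~\ref{def}, with $\mu_1=\sqrt2(\nu_0,g_z\nu_0,0,\dots,0)$. For task $j$ we have $V_2^\star=(1+f_j)/2$, and hence $Q_1^\star(e_1,a)=(1+\nu_0(f_j)+az_j)/2$. Let $Y_m\in[-1,1]$ be the average over the $T$ episodes of the first action of agent $m$. If this agent has task $j$, its expected regret is at least
\begin{equation}\label{eq:agentregret}
\tfrac T2\bigl(|z_j|-z_j\E_zY_m\bigr).
\end{equation}

\emph{Step 2: tapes and transcripts.} Give agent $m$ a tape $\mathsf X_m$ of $2T$ independent states. For each pair $(t,a)$ it holds one draw from $\PP_1(\cdot\mid e_1,a)$, which is used if the agent plays $a$ first in episode $t$. All other randomness is independent of the tapes, and its law does not depend on $z$. We fix it, and prove a bound that is uniform in its value.

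Let $\Pi$ be the list of uploaded bits, ordered by pass and then by sender. Each bit is tagged with its sender, its episode, and whether it is the first bit of a pass. There are at most $(4MT+1)^{MB}\le e^{\bar B}$ such lists. The list determines all server messages, so $Y_m$ is a function of $(\mathsf X_m,\Pi)$.

For a possible list $\varpi$, let $\mathcal R_{m,\varpi}$ be the set of tapes on which agent $m$, given the server messages determined by $\varpi$, makes exactly the uploads that $\varpi$ prescribes. Induction over the passes gives
\[
\{\Pi=\varpi\}=\bigcap_m\{\mathsf X_m\in\mathcal R_{m,\varpi}\}.
\]
In particular, the tapes remain independent given $\Pi$.

\emph{Step 3: the transcript carries little Fisher information.} Fix $z$. The score $S_m\in\R^N$ of tape $m$ is the gradient in $z$ of its log-density. It is a sum of $2T$ independent centered terms $a\,\Xi^{-1}\tilde f(x)/(1+ag_z(x))$. Along any unit vector $y$, each term has variance at most $2y^\top\Xi^{-1}y\le2/\sigma^2$ and magnitude at most $r=2\sqrt N/\sigma^2$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
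\[
\log\E_z\exp(t\ip y{S_m})\le t^2v\qquad(0<t\le1/r).
\]
For an event $\mathcal R$ of probability $e^{-\varrho}$, Jensen's inequality gives $\E_z[\ip y{S_m}\mid\mathcal R]\le\varrho/t+tv$. Taking $t=\min\{\sqrt{\varrho/v},1/r\}$, or $t\downarrow0$ if $\varrho=0$, yields
\begin{equation}\label{eq:event}
\|\E_z[S_m\mid\mathcal R]\|_2^2\le4v\varrho+4r^2\varrho^2 .
\end{equation}

Let $s_m=\E_z[S_m\mid\Pi]$, and let $Z$ be minus the logarithm of the probability of the realized transcript. We apply \eqref{eq:event} to the events $\{\mathsf X_m\in\mathcal R_{m,\varpi}\}$. By Step 2, their values of $\varrho$ sum to $Z$. Because there are at most $e^{\bar B}$ transcripts, $\E_zZ\le\bar B$, and $Z>\bar B+t$ has probability at most $e^{-t}$. The latter gives $\E_zZ^2\le5\bar B^2$. Also $r^2\bar B\le v$ by \eqref{eq:regime}. With $I_j=\sum_m\E_zs_{m,j}^2$, we conclude that
\begin{equation}\label{eq:fisher}
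\sum_jI_j\le4v\,\E_zZ+4r^2\,\E_zZ^2\le24v\bar B .
\end{equation}

\emph{Step 4: the actions depend weakly on $z$.} The joint density of the tapes is a polynomial in $z$ with bounded coefficients, so we may differentiate under the integral. Using independence given $\Pi$,
\[
\partial_j\E_zY_m=\E_z\Bigl[Y_m\sum_nS_{n,j}\Bigr]=\E_z[Y_mS_{m,j}]+\E_z\Bigl[Y_m\sum_{n\ne m}s_{n,j}\Bigr].
\]
For $n\ne n'$, conditional and unconditional independence give $\E_z[s_{n,j}s_{n',j}]=\E_z[S_{n,j}S_{n',j}]=0$. By the Cauchy--Schwarz inequality, $|\partial_j\E_zY_m|\le\sqrt v+\sqrt{I_j}$. Let $U_j(z)$ be the average of $\E_zY_m$ over group $j$. Then \eqref{eq:fisher} and $\bar B\ge N$ give, for every $z$,
\[
\sum_j|\partial_jU_j(z)|\le N\sqrt v+\sqrt{24Nv\bar B}\le6\sqrt{Nv\bar B}=\frac N{2\Delta}.
\]

\emph{Step 5: averaging over instances.} Draw $z$ uniformly from $[-\Delta,\Delta]^N$. Integration by parts gives
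\[
\sum_j\E[z_jU_j(z)]=\sum_j\E\Bigl[\frac{\Delta^2-z_j^2}2\,\partial_jU_j(z)\Bigr]\le\frac{N\Delta}4,
\]
whereas $\sum_j\E|z_j|=N\Delta/2$. We now average over the randomness fixed in Step 2. By \eqref{eq:agentregret} and $N\lfloor M/N\rfloor\ge M/2$, the expected regret, averaged over $z$, is at least
\[
\frac T2\Bigl\lfloor\frac MN\Bigr\rfloor\frac{N\Delta}4\ge\frac{MT\Delta}{16}=\frac{\sigma}{384}\sqrt{\frac{MTN}{B\log(5MT)}} .
\]
Some $z$ attains at least this average. Substituting the value of $\sigma$ and using $2N\le5MT$ completes the proof.
\end{proof}

\end{document}
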